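# Periodic Distributed PID Control for Consensus of Heterogeneous Networks with Unstable Average Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which heterogeneous linear agents, coupled through a connected undirected graph and subject to constant disturbances, can be driven to a constant consensus value by a diffusive protocol common to all nodes. For three or more scalar first-order agents, a common transfer function of any order can do so only if the average dynamics is stable. A shared clock removes this restriction. For agents of any order with relative degree one and positive scalar high-frequency gains, a distributed PID with a positive periodic integral gain succeeds whenever any controller with relative measurements and zero-sum inputs does, even a centralized nonlinear one. All agents may be unstable and non-minimum phase, and the optimal exponent is given by a trace formula. One more controller state per node covers square agents of any relative degree. These gains depend on the model and are obtained nonconstructively. For scalar agents we also give an explicit sampled protocol, tuned only from bounds on the poles, their spread and the Laplacian spectrum.

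## I. Introduction

Generators in a grid, vehicles in a platoon and clocks in a sensor network must agree on a common value although their dynamics differ. The usual tool is diffusive coupling, in which every node reacts to the differences between its output and those of its neighbors [2]. A distributed integral action removes the residual disagreement caused by constant disturbances [3], [4].

Burbano and di Bernardo [1] showed that a distributed PID protocol also tolerates unstable nodes. For agents $\dot x_i=\rho_ix_i+\delta_i+u_i$, a large proportional gain gives consensus provided that $\sum_i\rho_i<0$. An assumption of this kind has remained in the later theory. It appears in multiplex PI control [5], and in the theory of emergent or blended dynamics [6], [7], where a strongly coupled network inherits its stability from the averaged vector field.

Other approaches pay a different price. Some use agent-dependent controllers that exchange internal states [8], [9]. Others assume minimum-phase agents [10], or agents without poles in the open right half-plane [11]. On the negative side, Barkai, Mirkin and Zelazo [12] proved that unstable dynamics shared by all agents cannot be stabilized by diffusive coupling. This leaves a wide gap: can one protocol, the same at every node, achieve consensus when the average dynamics is unstable?

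We answer this question for connected undirected graphs.

1. *A time-invariant protocol cannot.* For $N\ge3$ scalar agents, the condition of [1] is necessary for every common transfer function acting on the local disagreement, even an unstable one of high order (Theorem IV.1).
2. *A periodic integral gain can.* For agents of relative degree one with positive scalar high-frequency gains, we find the optimal exponent for each pair of constant proportional and derivative gains (Theorem IV.2). Distributed PID then works whenever any controller with relative measurements and zero-sum inputs works (Corollary IV.1). For scalar agents with distinct poles and $\sum_i\rho_i\ne0$, the exact PI condition is $\alpha\operatorname{tr}L>\sum_i\rho_i$, where $\alpha$ is the proportional gain and $L$ the Laplacian. The algebraic connectivity plays no role.
3. *One more scalar state per node* removes the assumption on the relative degree (Theorem IV.3).
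4. *For scalar agents no model is needed.* One explicit protocol works for all networks, of any size, that satisfy given a priori bounds (Theorem IV.4).

Results 2–4 require a clock shared by the nodes. Results 2 and 3 are existence theorems and give no bound on the amplitude of the gains.

Stabilization by periodic coefficients has a long history. Trace conditions appear in Meerkov's vibrational control [13], where the entries to be modulated can be chosen. The closest physical mechanism is Tondl's parametric anti-resonance, in which a modulated stiffness shares damping between modes; it has been studied by perturbation methods [14]. Brockett's stabilization problem [15], [16] concerns an unstructured gain, and periodic decentralized control [17], [18] allows a different controller at each station. Here a single positive gain is repeated at every node and must move all network modes together. It is also known that periodic coupling can destroy consensus [19] and that heterogeneity can promote stability [20].

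The main proof uses the Lie saturation method of Jurdjevic and Kupka (see [21]). The idea of amplifying a drift by fast dilations is familiar from quantum control [22]. The key step here is to show that, for these networks, every amplified direction can also be reversed. The results are illustrated on the inverter model considered in [1].

## II. Mathematical Preliminaries

We write $\mathbf 1$ for the vector of ones, $\otimes$ for the Kronecker product, and $\|\cdot\|$ for the Euclidean and spectral norms. A square matrix $\beta$ is *positive* if $\beta+\beta^T\succ0$. A matrix $Y$ is *elliptic* if $e^{tY}$ is bounded for $t\in\mathbb R$. A nonzero subspace is *irreducible* for a set of matrices if it is invariant and has no nonzero proper invariant subspace. For a Lie algebra $\mathfrak g$ of matrices, $[\mathfrak g,\mathfrak g]$ is the span of its commutators.

The graph is weighted, undirected and connected, with $N\ge2$ nodes. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and pseudoinverse $L^+$. We set $m=N-1$ and factor $L=QQ^T$ with $Q\in\mathbb R^{N\times m}$. Then $Q$ is injective and its range is $\mathbf 1^\perp$.

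### A. Limits of transition matrices

Let $\mathcal F$ be a nonempty convex set of real $d\times d$ matrices, and consider

$$\dot X=M(t)X,\qquad M(t)\in\mathcal F. \tag{1}$$

Let $\mathcal S$ be the closure in $[0,\infty)\times GL_d(\mathbb R)$ of the set of pairs

$$\big(t_1+\dots+t_l,\ e^{t_lM_l}\cdots e^{t_1M_1}\big),\qquad t_i\ge0,\quad M_i\in\mathcal F.$$

It is a closed semigroup, in which durations add and matrices multiply.

**Definition II.1.** Set

$$\mathcal W=\{(\tau,Y):(t\tau,e^{tY})\in\mathcal S\ \text{ for all }t\ge0\},$$

$$\mathcal W_0=\{Y:(0,Y)\in\mathcal W\},\qquad \mathfrak e=\mathcal W_0\cap(-\mathcal W_0).$$

A matrix $g$ is a *gate* if $(0,g)$ and $(0,g^{-1})$ belong to $\mathcal S$.

Thus $\mathfrak e$ consists of the directions that can be followed both ways, approximately, in arbitrarily short time. The following facts are standard in Lie saturation arguments [21].

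**Lemma II.1.**

(a) $\mathcal W$ is a closed convex cone containing $(1,M)$ for all $M\in\mathcal F$, and $\mathfrak e$ is a Lie algebra.

(b) The gates form a group that contains $e^Y$ for all $Y\in\mathfrak e$. If $g$ is a gate and $(\tau,Y)\in\mathcal W$, then $(\tau,gYg^{-1})\in\mathcal W$.

(c) If $Y_1,\dots,Y_l\in\mathcal W_0$ and their sum is elliptic (for instance, zero), then every $Y_i$ belongs to $\mathfrak e$.

*Proof.* Part (a) follows from the closedness of $\mathcal S$ and the formulas

$$e^{Y+Y'}=\lim_{l\to\infty}\big(e^{Y/l}e^{Y'/l}\big)^l,\qquad e^{[Y,Y']}=\lim_{l\to\infty}\big(e^{Y/l}e^{Y'/l}e^{-Y/l}e^{-Y'/l}\big)^{l^2}.$$

Part (b) follows from the semigroup property. For (c), let $Y$ be the sum. Since $Y$ is elliptic, there are $t_k\to\infty$ with $e^{t_kY}\to I$. Then $e^{-tY}=\lim_k e^{(t_k-t)Y}$, so $-Y\in\mathcal W_0$. Hence $-Y_i=-Y+\sum_{j\ne i}Y_j\in\mathcal W_0$. ∎

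### B. Equalization of Floquet exponents

**Lemma II.2.** Let $\mathbb R^d$ be a direct sum of subspaces $\mathcal X_j$ that are irreducible for a Lie algebra $\mathfrak g$. Suppose that $A\in\mathfrak g$, $(1,A)\in\mathcal W$ and $[\mathfrak g,\mathfrak g]\subset\mathfrak e$. Then for all $T,\varepsilon>0$ there is a smooth $T$-periodic $M(t)\in\mathcal F$ for which all Floquet exponents of (1) have real part less than

$$\max_j\frac{\operatorname{tr}(A|_{\mathcal X_j})}{\dim\mathcal X_j}+\varepsilon. \tag{2}$$

*Proof.* A completely reducible Lie algebra of real matrices is the direct sum of its center and a semisimple ideal [24, Ch. III, Thm. 10]. Hence $A=Z+Y$ with $Z$ central in $\mathfrak g$ and $Y\in[\mathfrak g,\mathfrak g]$. It follows that $(1,Z)=(1,A)+(0,-Y)\in\mathcal W$.

The spectral subspace of $Z|_{\mathcal X_j}$ associated with a given real part is invariant under $\mathfrak g$. By irreducibility, all eigenvalues of $Z|_{\mathcal X_j}$ have the same real part. Commutators are traceless on $\mathcal X_j$, so this real part is the $j$-th quotient in (2).

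Now $(T',e^{T'Z})\in\mathcal S$ for every $0\le T'<T$. Approximate such a pair, with $T'$ close to $T$, by a piecewise constant signal, and complete the signal to duration $T$ with a fixed element of $\mathcal F$. Extend it periodically and mollify it. This gives smooth signals in $\mathcal F$ with monodromy matrices arbitrarily close to $e^{TZ}$. The claim follows from continuity of the spectral radius. ∎

## III. Problem Formulation

We consider $N$ agents of possibly different orders,

$$\dot\chi_i=A_i\chi_i+B_iu_i+\delta_i,\qquad x_i=C_i\chi_i, \tag{3}$$

where $u_i,x_i\in\mathbb R^n$, $C_i$ has full row rank, and $\delta_i$ is an unknown constant. The *scalar agents* of [1] are

$$\dot x_i=\rho_ix_i+\delta_i+u_i,\qquad P:=\operatorname{diag}\{\rho_i\},\qquad \bar\rho:=\frac1N\sum_i\rho_i. \tag{4}$$

For PID control we use the following assumption, which (4) satisfies. It places no restriction on the location of poles or zeros.

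**(R)** $\ C_iB_i=b_iI_n$ with $b_i>0$, for every $i$.

**Definition III.1.** The network reaches *admissible consensus* if, for all initial agent states and all constant disturbances, every $\chi_i(t)$ converges, $x_i(t)-x_j(t)\to0$ for all $i,j$, and the inputs remain bounded. As in [1], controller states start at zero.

The protocol of main interest is

$$u_i(t)=-\sum_{j=1}^NL_{ij}\Big(\alpha x_j(t)+\int_0^t\beta(\tau)x_j(\tau)\,d\tau+\gamma\dot x_j(t)\Big). \tag{5}$$

Here $\alpha,\gamma\ge0$ are constants, and $\beta(t)\in\mathbb R^{n\times n}$ is the same at every node. The gain sits inside the integral, so modulating it does not move the equilibrium.

We compare (5) with the class of all *diffusive controllers*. These are the causal laws that measure only the differences $x_i-x_j$, satisfy $\sum_iu_i=0$, and give unique closed-loop solutions. They may be centralized, nonlinear and time-varying. Writing the stacked input as $u=(Q\otimes I_n)\nu$, such a controller measures $\mathcal C\chi$ and acts on

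$$\dot\chi=\mathcal A\chi+\mathcal B\nu+\Delta, \tag{6}$$

where $\Delta$ stacks the $\delta_i$ and

$$\mathcal A=\operatorname{diag}\{A_i\},\qquad \mathcal B=\operatorname{diag}\{B_i\}(Q\otimes I_n),\qquad \mathcal C=(Q^T\otimes I_n)\operatorname{diag}\{C_i\}.$$

The classical servomechanism conditions [25] for (6) are necessary; see also [12].

**Proposition III.1.** If some diffusive controller achieves admissible consensus, then

**(C1)** the matrix $\begin{bmatrix}\mathcal A&\mathcal B\\ \mathcal C&0\end{bmatrix}$ is nonsingular;

**(C2)** $(\mathcal A,\mathcal B)$ is stabilizable and $(\mathcal C,\mathcal A)$ is detectable.

*Proof.* For each $\Delta$, the state has a limit $\chi_\infty\in\ker\mathcal C$. Projecting (6) modulo $\operatorname{im}\mathcal B$ gives $\mathcal A\chi_\infty+\Delta\in\operatorname{im}\mathcal B$. Since $\Delta$ is arbitrary and $\mathcal C$ is onto, the square matrix in (C1) is onto.

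By (C1), an uncontrollable or unobservable eigenvalue $\mu$ is nonzero. Suppose $\operatorname{Re}\mu\ge0$, so that $e^{\mu t}$ has no limit. If $\mu$ is uncontrollable and $\Delta=0$, some linear function of $\chi$ evolves as $e^{\mu t}$. If $\mu$ is unobservable with eigenvector $v$, the real or imaginary part of $e^{\mu t}v$ can be added to any closed-loop solution without changing the measurements. Both cases contradict convergence. ∎

For scalar agents, (C1) says that $\bar\rho\ne0$. Given this, (C2) excludes only the case $\rho_1=\dots=\rho_N>0$.

Assume (R) and (C1). Protocol (5) reads

$$\nu=z-\alpha\,\mathcal C\chi-\gamma\,\mathcal C\dot\chi,\qquad \dot z=-(I_m\otimes\beta)\,\mathcal C\chi.$$

It is well posed because $\mathcal{CB}=H\otimes I_n$ with $H=Q^T\operatorname{diag}\{b_i\}Q\succ0$. Let $(\chi^*,z^*)$ be the unique solution of $\mathcal A\chi^*+\mathcal Bz^*=-\Delta$, $\mathcal C\chi^*=0$. The error $X=(\chi-\chi^*,z-z^*)$ satisfies

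$$\dot X=\big[\mathbf A-\mathbf B(I_m\otimes\beta(t))\mathbf C\big]X, \tag{7}$$

where

$$\mathbf A=\begin{bmatrix}(I+\gamma\mathcal{BC})^{-1}(\mathcal A-\alpha\mathcal{BC})&(I+\gamma\mathcal{BC})^{-1}\mathcal B\\0&0\end{bmatrix},\quad \mathbf B=\begin{bmatrix}0\\I\end{bmatrix},\quad \mathbf C=\begin{bmatrix}\mathcal C&0\end{bmatrix}. \tag{8}$$

**Proposition III.2.** Assume (R) and (C1), and let $\beta$ be bounded and measurable. Then (5) achieves admissible consensus if and only if every solution of (7) tends to zero.

*Proof.* Sufficiency holds because $\nu$ is an affine function of $X$. For necessity, note that $\Delta=-\mathcal Bz^*$ produces any prescribed $z^*$, so every initial error occurs. If $\chi$ converges and $\mathcal C\chi\to0$, then $\dot z\to0$. Integrate the first block row of (7) over $[t,t+1]$. Since $\mathcal B$ is injective, $z$ converges too. The limit solves the equations defining $(\chi^*,z^*)$, so $X\to0$. ∎

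## IV. Convergence Analysis

We first find the limit of time-invariant protocols. The periodic case is then treated in three steps. We split (7) into irreducible parts, determine the directions generated by the integral gain, and apply Lemma II.2. The section ends with an explicit protocol.

### A. Time-Invariant Protocols

Let $n=1$, and let every node use the same transfer function:

$$u=-k(s)Lx,\qquad k(s)=\gamma s+\sum_{l=1}^{l_0}k_l(s)e^{-\tau_ls}. \tag{9}$$

Here $\gamma,\tau_l\ge0$, and the $k_l$ are arbitrary real proper rational functions. This class contains the constant-gain PID. Let $G_i(s)=C_i(sI-A_i)^{-1}B_i$, with $1/G_i=0$ at a pole.

**Theorem IV.1.** Let $N\ge3$ and $n=1$. Assume (R), and that no $G_i$ has a zero in $[0,\infty)$. If (9) achieves admissible consensus, then

$$\sum_{i=1}^N\frac1{G_i(0)}>0.$$

For $N\ge3$ scalar agents, some protocol (9) achieves admissible consensus if and only if $\sum_i\rho_i<0$. In that case a PI protocol with constant gains does.

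*Proof.* Set $Y=\operatorname{diag}\{1/G_i\}$, $\varphi=\operatorname{tr}Y$ and $Z=Y+kL$. For real $s$, the matrix $Z(s)$ is real and symmetric, and

$$Z(s)/s\to\operatorname{diag}\{1/b_i\}+\gamma L\succ0\qquad\text{as }s\to+\infty. \tag{10}$$

Let $V=Z^{-1}$. With zero initial data and $\delta_i=B_id_i$, the Laplace transform of $x$ is $V(s)d/s$. For every $d$, the output is bounded and tends to a multiple of $\mathbf 1$. Hence $V$ has no pole in $(0,\infty)$. By the final value theorem, it extends continuously to $s=0$, with $LV(0)=0$.

Consider the identity

$$kLV=I-YV. \tag{11}$$

Since $V(0)$ has rank at most one, the right side is nonzero at $s=0$. Therefore $k$ has a pole at $0$.

Let $s_0\ge0$ be any pole of $k$. By (11), $LV(s_0)=0$, so $V(s_0)=\mathbf 1c^T$ for some $c$. Multiplying (11) on the left by $\mathbf 1^T$ gives $\varphi(s_0)c^T=\mathbf 1^T$. Thus $\varphi(s_0)\ne0$.

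Let $\iota(s)$ be the number of negative eigenvalues of $Z(s)$. For real $s$ near $s_0$, the compression of $Z(s)$ to $\mathbf 1^\perp$ is definite, and its inverse tends to zero as $s\to s_0$. Its scalar Schur complement therefore tends to $\varphi(s_0)/N$. On both sides of $s_0$ we obtain

$$\iota(s)\equiv\begin{cases}0,&\varphi(s_0)>0,\\1,&\varphi(s_0)<0,\end{cases}\pmod{N-1}. \tag{12}$$

Between poles of $k$ on the positive axis, $Z$ is continuous and nonsingular, so $\iota$ is constant. Hence $\iota$ is constant modulo $N-1$ on the whole positive axis, and this constant is zero by (10). Since $N-1\ge2$, (12) at $s_0=0$ gives $\varphi(0)>0$.

For scalar agents, $\varphi(0)=-\sum_i\rho_i$. Conversely, suppose $\sum_i\rho_i<0$. Then $-P$ is positive on $\ker L$, so $\alpha L-P\succ0$ for large $\alpha$. Take $\gamma=0$ and a constant $\beta>0$. In error coordinates, $\|x\|^2+\|z\|^2/\beta$ has derivative $-2x^T(\alpha L-P)x$. LaSalle's principle and the injectivity of $Q$ give convergence. This last part is the qualitative conclusion of [1]. ∎

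**Remark IV.1.** The obstruction lives on the real axis, like the parity interlacing condition of [23]. It is, however, a congruence modulo $N-1$, and it binds unstable controllers as well. It is void for $N=2$, where (6) is an ordinary single-loop plant.

### B. Step 1: Decomposition of the Error Dynamics

Let $G(s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B$. If $E_{ab}$ are the $n\times n$ matrix units, its Markov parameters are

$$\mathcal C\mathcal A^l\mathcal B=\sum_{a,b}M^{(l)}_{ab}\otimes E_{ab},\qquad M^{(l)}_{ab}=Q^T\operatorname{diag}\{(C_iA_i^lB_i)_{ab}\}\,Q.$$

All the $M^{(l)}_{ab}$ are symmetric. Hence $\mathbb R^m$ is an orthogonal sum of subspaces $\mathcal E_1,\dots,\mathcal E_{n_s}$ that are irreducible for them. We call these subspaces *sectors*.

The matrix $G$ is block diagonal with respect to the spaces $\mathcal E_j\otimes\mathbb R^n$. Let $(\mathcal A_j,\mathcal B_j,\mathcal C_j)$ be a minimal realization of the $j$-th block, of order $d_j$. Let $(\mathbf A_j,\mathbf B_j,\mathbf C_j)$ be obtained from it by (8). Its state space $\mathcal X_j$ has dimension $d_j+n\dim\mathcal E_j$. We call the uncontrollable or unobservable eigenvalues of $(\mathcal A,\mathcal B,\mathcal C)$ the *hidden modes*.

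**Lemma IV.1.** Assume (C1), and either (R) or $\gamma=0$.

(a) In suitable coordinates, $\mathbf A$ is block upper triangular with three diagonal blocks, the last block of $\mathbf B$ is zero, and the first block of $\mathbf C$ is zero. The eigenvalues of the two outer blocks are the hidden modes. The middle triple is the direct sum of the $(\mathbf A_j,\mathbf B_j,\mathbf C_j)$.

(b) Each $(\mathbf A_j,\mathbf B_j,\mathbf C_j)$ is minimal.

(c) If $\mathcal E\subset\mathcal E_j$ is a subspace and $\mathcal E\otimes\mathbb R^n$ is invariant under all $\mathbf C_j\mathbf A_j^l\mathbf B_j$, then $\mathcal E=0$ or $\mathcal E=\mathcal E_j$.

(d) $\mathcal X_j$ is irreducible for $\mathbf A_j$ together with the matrices $\mathbf B_j(I\otimes E)\mathbf C_j$, $E\in\mathbb R^{n\times n}$.

*Proof.* (a) Let $\mathcal V_2$ be the controllable subspace of $(\mathcal A,\mathcal B)$, and $\mathcal V_1$ its intersection with the unobservable subspace. Use the flag $\mathcal V_1\oplus0\subset\mathcal V_2\oplus\mathbb R^{mn}$. The matrix $\mathcal{BC}$ vanishes on $\mathcal V_1$ and has range in $\mathcal V_2$, which gives the outer blocks. The triple induced on $\mathcal V_2/\mathcal V_1$ is a minimal realization of $G$, so it is isomorphic to the direct sum of the $(\mathcal A_j,\mathcal B_j,\mathcal C_j)$. The matrix in (C1) preserves the same flag, so each of these triples inherits (C1).

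(b) We use the Hautus test and drop the index $j$. Note that $(I+\gamma\mathcal{BC})^{-1}\mathcal B=\mathcal B(I+\gamma\mathcal{CB})^{-1}$. A left eigenvector of $\mathbf A$ that annihilates $\mathbf B$ therefore has the form $(w^*,0)$, with $w^*\mathcal B=0$ and $w^*\mathcal A=\mu w^*$. Controllability excludes this. A right eigenvector $(\chi,z)$ with $\mathcal C\chi=0$ satisfies $\mathcal A\chi+\mathcal Bz=\mu\chi$ and $\mu z=0$. Observability excludes $\mu\ne0$, and (C1) excludes $\mu=0$.

(c) The transfer function $W$ of (8) satisfies

$$sW=\big(I+(\alpha+\gamma s)G\big)^{-1}G,\qquad G=sW\big(I-(\alpha+\gamma s)sW\big)^{-1}. \tag{13}$$

Hence $\mathcal E\otimes\mathbb R^n$ is invariant under $G(s)$, and $\mathcal E$ is invariant under every $M^{(l)}_{ab}$.

(d) Let $\mathcal U\ne0$ be invariant. The spaces $(I\otimes E)\mathbf C_j\mathcal U$ span a space of the form $\mathcal E\otimes\mathbb R^n$, and $\mathcal E\ne0$ by observability. We have $\mathbf B_j(\mathcal E\otimes\mathbb R^n)\subset\mathcal U$ and $\mathbf C_j\mathcal U\subset\mathcal E\otimes\mathbb R^n$. Part (c) gives $\mathcal E=\mathcal E_j$, and controllability gives $\mathcal U=\mathcal X_j$. ∎

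Under (R), the triple (8) and its middle part satisfy

$$\mathbf{CB}=0,\qquad \mathbf{CAB}=K\otimes I_n,\qquad K=K^T\succ0, \tag{14}$$

with $K=H(I+\gamma H)^{-1}$. For scalar agents, the eigenvalues of $K$ are the numbers $\lambda_k/(1+\gamma\lambda_k)$ that appear in [1]. For $n=1$, (13) also shows that $W(s)$ is symmetric.

### C. Step 2: Directions Generated by the Integral Gain

The next result is the core of the paper.

**Proposition IV.1.** Let $(\mathbf A,\mathbf B,\mathbf C)$ be a minimal triple satisfying (14). If $n=1$, assume that its transfer function is symmetric. Let

$$\mathcal F=\{\mathbf A-\mathbf B(I_m\otimes\beta)\mathbf C:\ \beta\text{ positive}\},$$

and let $\mathfrak g$ be the Lie algebra generated by $\mathbf A$ and all $\mathbf B(I_m\otimes E)\mathbf C$. Then $(1,\mathbf A)\in\mathcal W$ and $[\mathfrak g,\mathfrak g]\subset\mathfrak e$.

*Proof.* **1) A grading.** Put $\hat K=K\otimes I_n$, $y=\hat K^{-1/2}\mathbf CX$ and $v=\hat K^{-1/2}\mathbf{CA}X$. Let $\xi$ be a surjective linear function of $X$ with kernel $\operatorname{im}[\mathbf B\ \ \mathbf{AB}]$; it may have dimension zero. By (14), $(y,\xi,v)$ are coordinates, and in them

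$$\mathbf A=\begin{bmatrix}0&0&I\\ *&*&0\\ *&*&*\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}0\\0\\ \hat K^{1/2}\end{bmatrix},\qquad \mathbf C=\begin{bmatrix}\hat K^{1/2}&0&0\end{bmatrix}.$$

Give the block in row $a$ and column $b$ the *degree* $a-b$. Write $M_{[l]}$ for the part of $M$ of degree $l$, and call $M$ *homogeneous* if it equals one of these parts. With $D_\sigma=\operatorname{diag}\{\sigma^{-1}I,I,\sigma I\}$,

$$D_\sigma MD_\sigma^{-1}=\sum_{l=-2}^2\sigma^lM_{[l]}. \tag{15}$$

Let $\mathsf N_+(S)$ have the single block $S$ in position $(3,1)$, and let $\mathsf N_-(S)$ have it in position $(1,3)$. Put $\mathsf N_0(S)=\operatorname{diag}\{S,0,-S\}$. Then

$$\mathbf A=\mathsf N_-(I)+\mathbf A_{[0]}+\mathbf A_{[1]}+\mathbf A_{[2]},\qquad \mathbf B(I_m\otimes E)\mathbf C=\mathsf N_+(K\otimes E). \tag{16}$$

Scaling $\beta$ to zero and to infinity in Lemma II.1(a) gives $(1,\mathbf A)\in\mathcal W$, and $-\mathsf N_+(K\otimes\beta)\in\mathcal W_0$ for every positive $\beta$.

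For commuting $S$ and $S'$,

$$[\mathsf N_-(S),\mathsf N_+(S')]=\mathsf N_0(SS'),\qquad [\mathsf N_0(S),\mathsf N_\pm(S')]=\mp2\,\mathsf N_\pm(SS'). \tag{17}$$

Since $\hat K$ is invertible, $\mathsf N_-(I)$ and $\mathsf N_+(\hat K)$ generate the Lie algebra $\mathfrak h$ spanned by all $\mathsf N_\pm(S)$ and $\mathsf N_0(S)$ with $S$ a polynomial in $\hat K$. Its connected group $\mathcal H$ is a product of copies of $SL_2(\mathbb R)$, one for each distinct eigenvalue of $K$. It contains every $D_\sigma$ with $\sigma>0$, and the rotations $R_\theta=\exp\theta(\mathsf N_-(I)-\mathsf N_+(I))$.

**2) Every element of $\mathcal H$ is a gate.** Appendix A shows that $D_2$ is a gate after a change of coordinates that preserves $\mathbf B$, $\mathbf C$ and the form (16). We use these coordinates from now on.

For $\sigma=2^{-k}$, the pair $(\sigma^2,\sigma^2D_\sigma\mathbf AD_\sigma^{-1})$ lies in $\mathcal W$. Letting $k\to\infty$ gives $\mathsf N_-(I)\in\mathcal W_0$. The matrix $\mathsf N_-(I)-\mathsf N_+(\hat K)$ describes the oscillator $\ddot y=-\hat Ky$, so it is elliptic. By Lemma II.1(c), both summands belong to $\mathfrak e$. Hence $\mathfrak h\subset\mathfrak e$, and $\mathcal H$ consists of gates.

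For any $E$, the matrix $E+cI$ is positive when $c$ is large. Adding $c\,\mathsf N_+(\hat K)$ to $-\mathsf N_+(K\otimes(E+cI))$ gives $-\mathsf N_+(K\otimes E)\in\mathcal W_0$. Therefore

$$\mathsf N_+(K\otimes E)\in\mathfrak e\qquad\text{for all }E. \tag{18}$$

**3) Every homogeneous $Y\in\mathcal W_0$ of nonzero degree lies in $\mathfrak e$.** In degrees $\pm1$, conjugation by the gate $R_\pi=\operatorname{diag}\{-I,I,-I\}$ sends $Y$ to $-Y$. Conjugation by $R_{\pi/2}$ exchanges $\mathsf N_+(S)$ and $-\mathsf N_-(S)$. It remains to treat $Y=\mathsf N_+(S)$.

*Case $n=1$.* The triples $(\mathbf A,\mathbf B,\mathbf C)$ and $(\mathbf A^T,\mathbf C^T,\mathbf B^T)$ are minimal realizations of the same transfer function. Hence there is an invertible $\Sigma$ with

$$\Sigma\mathbf A=\mathbf A^T\Sigma,\qquad \Sigma\mathbf B=\mathbf C^T,\qquad \mathbf B^T\Sigma=\mathbf C.$$

The map $M\mapsto\Sigma^{-1}M^T\Sigma$ reverses products and fixes every element of $\mathcal F$. It therefore preserves $\mathcal S$ and $\mathcal W_0$. It sends $\mathsf N_+(S)=\mathbf BK^{-1/2}SK^{-1/2}\mathbf C$ to $\mathsf N_+(S^T)$.

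Using also $R_{\pi/2}$, we find that

$$\mathsf N_+(S),\qquad \mathsf N_+(S^T),\qquad -\mathsf N_-(S+S^T)$$

all belong to $\mathcal W_0$. Their sum is skew-symmetric, hence elliptic. Lemma II.1(c) gives $Y\in\mathfrak e$.

*Case $n\ge2$.* Bracketing (18) with $\mathsf N_0(\hat K^{-1})$ and conjugating by $R_{\pi/2}$ gives $\mathsf N_\pm(I_m\otimes E)\in\mathfrak e$ for all $E$. These matrices generate a copy of $\mathfrak{sl}_{2n}(\mathbb R)$. In particular,

$$\operatorname{diag}\{I_m\otimes\Lambda_1,\ I,\ I_m\otimes\Lambda_2\}$$

is a gate whenever $\Lambda_1,\Lambda_2$ are diagonal sign matrices with $\det\Lambda_1\det\Lambda_2=1$.

Conjugation by this gate multiplies each entry of $S$ by one sign of $\Lambda_1$ and one sign of $\Lambda_2$. There are $2n\ge4$ signs and only one constraint, so any such product sums to zero over all admissible choices. The conjugates of $Y$ thus sum to zero, and Lemma II.1(c) gives $Y\in\mathfrak e$.

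**4) If $(\tau,M)\in\mathcal W$, then $M_{[l]}\in\mathfrak e$ for every $l\ne0$.** Conjugate by $D_\sigma$, multiply by $\sigma^{-2}$ and let $\sigma\to\infty$. By (15), $M_{[2]}\in\mathcal W_0$, and by part 3, $M_{[2]}\in\mathfrak e$. Hence $(\tau,M-M_{[2]})\in\mathcal W$. Repeating the argument with the factor $\sigma^{-1}$ gives $M_{[1]}\in\mathfrak e$. The limits $\sigma\to0$ give the negative degrees in the same way.

**5) Conclusion.** Let $\mathfrak i\subset\mathfrak e$ be the Lie algebra generated by the homogeneous elements of $\mathfrak e$ of nonzero degree. By part 4, $\mathbf A-\mathbf A_{[0]}\in\mathfrak i$, and so $(1,\mathbf A_{[0]})\in\mathcal W$.

Let $Y\in\mathfrak e$ be homogeneous of degree $l\ne0$. Then $(1,e^Y\mathbf A_{[0]}e^{-Y})\in\mathcal W$, and the degree-$l$ part of this matrix is $[Y,\mathbf A_{[0]}]$. By part 4, this commutator lies in $\mathfrak i$. The Jacobi identity now gives $[\mathfrak i,\mathbf A_{[0]}]\subset\mathfrak i$.

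Thus $\mathbb R\mathbf A_{[0]}+\mathfrak i$ is a Lie algebra whose commutators lie in $\mathfrak i$. It contains $\mathbf A$ and the matrices (18), so it contains $\mathfrak g$. Therefore $[\mathfrak g,\mathfrak g]\subset\mathfrak i\subset\mathfrak e$. ∎

### D. Step 3a: Agents of Relative Degree One

Let $r_0$ be the largest real part of a hidden mode, with $r_0=-\infty$ if there is none. Define

$$r_j=\frac{\operatorname{tr}\big[(I+\gamma\mathcal B_j\mathcal C_j)^{-1}(\mathcal A_j-\alpha\mathcal B_j\mathcal C_j)\big]}{d_j+n\dim\mathcal E_j}\quad(j\ge1),\qquad r^*=\max_{0\le j\le n_s}r_j. \tag{19}$$

Let $\Phi(t)$ be the transition matrix of (7) from time $0$ to time $t$.

**Theorem IV.2 (Optimal exponent).** Assume (R) and (C1), and fix $\alpha,\gamma\ge0$.

(i) For every bounded measurable $\beta$, positive or not, $\|\Phi(t)\|\ge e^{r^*t}$ for all $t\ge0$.

(ii) For all $T,\varepsilon>0$ there are a smooth, positive, $T$-periodic $\beta$ and a constant $c$ such that $\|\Phi(t)\|\le ce^{(r^*+\varepsilon)t}$ for all $t\ge0$.

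Consequently, (5) achieves admissible consensus for some bounded $\beta$ if and only if $r^*<0$. In that case a smooth positive periodic $\beta$ gives exponential convergence.

*Proof.* By Lemma IV.1(a), $\Phi(t)$ is block triangular, and its outer blocks are generated by the hidden modes. Since $\mathbf C_j\mathbf B_j=0$, the feedback term is traceless on $\mathcal X_j$. By Liouville's formula, the corresponding block of $\Phi(t)$ has determinant $e^{r_jt\dim\mathcal X_j}$. The spectral radius of $\Phi(t)$ is therefore at least $e^{r^*t}$, which proves (i).

The middle triple is minimal by Lemma IV.1(b), satisfies (14), and has a symmetric transfer function when $n=1$. Proposition IV.1 applies to it. By Lemma IV.1(d), its state space is a direct sum of irreducible subspaces. Lemma II.2 now gives (ii), with one gain serving all sectors. The last statement follows from Proposition III.2. ∎

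**Corollary IV.1.** Under (R), the following are equivalent.

(a) Some diffusive controller achieves admissible consensus.

(b) Conditions (C1) and (C2) hold.

(c) For every $\gamma\ge0$ and all sufficiently large $\alpha$, protocol (5) achieves admissible consensus exponentially for some smooth positive periodic $\beta$.

*Proof.* Proposition III.1 gives (a)⇒(b), and (c)⇒(a) is immediate. Under (C2), $r_0<0$. The coefficient of $\alpha$ in the numerator of $r_j$ is $-n\operatorname{tr}(K|_{\mathcal E_j})<0$. Hence $r^*<0$ for large $\alpha$, which gives (b)⇒(c). ∎

**Corollary IV.2.** For scalar agents with pairwise distinct poles and $\bar\rho\ne0$,

$$r^*=\frac{\operatorname{tr}\big[(I+\gamma L)^{-1}(P-\alpha L)\big]}{2N-1}. \tag{20}$$

In particular, for $\gamma=0$, admissible consensus is achieved by some positive periodic scalar gain $\beta$ if and only if $\alpha\operatorname{tr}L>\sum_i\rho_i$.

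*Proof.* The triple $(P,Q,Q^T)$ is minimal because $\mathbf 1$ is not an eigenvector of $P$. It remains to show that there is only one sector.

Let $\mathcal E\ne0$ be invariant under all $Q^TP^lQ$, and put $\mathcal V=\sum_{l\ge0}P^lQ\mathcal E$. Then $Q^T\mathcal V\subset\mathcal E$, and $\mathcal V$ is invariant under both $P$ and $L$. Since the poles are distinct, $\mathcal V$ is spanned by the coordinate vectors of a nonempty set of nodes. Invariance under $L$ makes this set closed under taking neighbors. Thus $\mathcal V=\mathbb R^N$ and $\mathcal E=\mathbb R^m$. ∎

**Remark IV.2.**

- For PI control, the threshold on $\alpha$ is the mean pole divided by the mean weighted degree. Weak links or nearly equal poles can affect the required $\beta$ and the constant $c$, but they do not otherwise enter the threshold.
- For identical poles $\rho\neq0$, each sector is spanned by one Laplacian mode. Then (19) gives $r_0=\rho$ and the exponents $(\rho-\alpha\lambda_k)/(2+2\gamma\lambda_k)$, which [1] obtains for large constant $\beta$. Modulation improves the exponent only in the presence of heterogeneity.
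- Once a stabilizing $\beta$ is fixed, consensus persists under small changes of the agents and of the edge weights, by continuity of the monodromy matrix.

### E. Step 3b: Agents of Arbitrary Relative Degree

Without (R), the proportional action need not change the trace. A first-order filter in front of the integrator can take its place. Consider

$$\dot u_i=\theta(t)q_i,\qquad \dot q_i=a(t)q_i-\psi(t)^T\sum_{j=1}^NL_{ij}x_j, \tag{21}$$

where $q_i,a\in\mathbb R$ and $\theta,\psi\in\mathbb R^n$. The coefficients are common to all nodes and have no sign constraint.

**Theorem IV.3.** For arbitrary agents (3), some diffusive controller achieves admissible consensus if and only if (C1) and (C2) hold. In that case, for every $r\in(r_0,0)$, there are smooth periodic $a,\theta,\psi$ for which (21) achieves it with error $O(e^{rt})$.

*Proof.* Necessity is Proposition III.1. For sufficiency, write $u=(Q\otimes I_n)z$ and $q=Q\hat q$, and use (8) with $\alpha=\gamma=0$. The error $(X,\hat q)$ has system matrix

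$$\begin{bmatrix}\mathbf A&\mathbf B(I_m\otimes\theta)\\-(I_m\otimes\psi^T)\mathbf C&aI_m\end{bmatrix}.$$

By Lemma IV.1(a), we may remove the hidden modes. Let $\mathcal F$ be the affine space of the resulting matrices, and let $\mathfrak g$ be the Lie algebra it generates. Since the parameters are unconstrained, every direction of $\mathcal F$ lies in $\mathfrak e$. Fix $\hat A=\operatorname{diag}\{\mathbf A,a_0I\}\in\mathcal F$.

Let $Y\in\mathfrak e$ have a single nonzero block, located off the diagonal. Then $e^{tY}\hat Ae^{-tY}=\hat A+t[Y,\hat A]$. Dividing by $|t|$ and letting $t\to\pm\infty$ shows that $[Y,\hat A]\in\mathfrak e$, and this matrix has the same block form as $Y$. Let $\mathfrak i\subset\mathfrak e$ be generated by all such $Y$ and by $\operatorname{diag}\{0,I\}$. Then $[\mathfrak i,\hat A]\subset\mathfrak i$ and $\mathfrak g\subset\mathbb R\hat A+\mathfrak i$. Hence $[\mathfrak g,\mathfrak g]\subset\mathfrak e$.

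Each $\mathcal X_j\oplus\mathcal E_j$ is irreducible. Indeed, since $\operatorname{diag}\{0,I\}\in\mathfrak g$, an invariant subspace has the form $\mathcal U\oplus\mathcal E$, with

$$\mathbf A_j\mathcal U\subset\mathcal U,\qquad \mathbf B_j(\mathcal E\otimes\mathbb R^n)\subset\mathcal U,\qquad \mathbf C_j\mathcal U\subset\mathcal E\otimes\mathbb R^n.$$

By Lemma IV.1(c), $\mathcal E=0$ or $\mathcal E=\mathcal E_j$. Minimality then gives $\mathcal U=0$ or $\mathcal U=\mathcal X_j$, respectively.

The trace of $\hat A$ on each of these spaces tends to $-\infty$ with $a_0$. Lemma II.2 completes the proof. ∎

### F. An Explicit Protocol for Unknown Networks

For scalar agents, an unstable average can be stabilized without a model if each node may store samples of its own integral state. Consider a PI protocol with a local set point $c_i$:

$$u_i=w_i-\omega\big((Lx)_i-c_i\big),\qquad \dot w_i=-\omega^2\big((Lx)_i-c_i\big). \tag{22}$$

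Divide time into periods $[t_0,t_0+4h)$. On the first three quarters of each period, set $c_i=0$. On the last quarter, set

$$c_i=\frac{\kappa}{h^2}\big(w_i(t_0+3h)-2w_i(t_0+2h)+w_i(t_0+h)\big). \tag{23}$$

By induction, $\mathbf 1^Tw=\mathbf 1^Tc=0$, so this is a diffusive controller. The set point creates a disagreement that is correlated with the poles, and this disagreement steers the mean.

**Theorem IV.4.** Let $R,\varepsilon>0$ and $0<\underline\lambda\le\bar\lambda$, and set $\kappa=5\bar\lambda/\varepsilon^2$. Consider all networks of scalar agents, of any size, such that

- $|\rho_i|\le R$ for all $i$, and $\underline\lambda\le\lambda_2\le\lambda_N\le\bar\lambda$;
- either $\bar\rho\le-\varepsilon$, or both $\bar\rho\ge\varepsilon$ and $\frac1N\sum_i(\rho_i-\bar\rho)^2\ge\varepsilon$.

For every sufficiently small $h$, and then every sufficiently large $\omega$, protocol (22)–(23) achieves admissible consensus for all these networks, with a common exponential rate. The limit is $x_\infty=-\sum_i\delta_i/\sum_i\rho_i$.

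*Proof.* The second difference (23) annihilates constants. After shifting the equilibrium $x=x_\infty\mathbf 1$, $w=-x_\infty P\mathbf 1-\Delta$ to the origin, we may therefore take $\Delta=0$. Put

$$\Pi=I-\tfrac1N\mathbf{11}^T,\qquad \xi=\mathbf 1^Tx/\sqrt N,\qquad p=\Pi P\mathbf 1/\sqrt N,\qquad \vartheta=e^{\bar\rho h}.$$

Note that $\|p\|^2=\frac1N\sum_i(\rho_i-\bar\rho)^2$.

Fix $h$, and consider one quarter $[0,h]$ with a constant $c\perp\mathbf 1$. Appendix B shows that

$$\xi(h)\approx\vartheta\,\xi(0)+\frac{\vartheta-1}{\bar\rho}\,p^TL^+c,\qquad \Pi x(h)\approx L^+c,\qquad w(h)\approx-\Pi Px(h). \tag{24}$$

The errors are at most $C\omega^{-1}(\|x(0)\|+\|w(0)\|+\|c\|)$, where $C$ depends only on $h$ and the given bounds.

Apply (24) to the first three quarters of a period. It gives $w(jh)\approx-\vartheta^jp\,\xi(0)$ for $j=1,2,3$, and hence

$$c\approx-\kappa h^{-2}\vartheta(\vartheta-1)^2p\,\xi(0).$$

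The last quarter then gives $\xi(4h)\approx\mu\,\xi(0)$, where

$$\mu=\vartheta^4-\kappa\,p^TL^+p\,\frac{\vartheta(\vartheta-1)^3}{\bar\rho h^2}=1+h\bar\rho\,\big(4-\kappa\bar\rho\,p^TL^+p\big)+O(h^2). \tag{25}$$

The remainder is uniform over the class, since $p^TL^+p\le R^2/\underline\lambda$.

If $\bar\rho\le-\varepsilon$, the coefficient of $h$ in (25) is at most $-4\varepsilon$. If $\bar\rho\ge\varepsilon$, then $p^TL^+p\ge\varepsilon/\bar\lambda$, and the coefficient is at most $-\varepsilon$. For small $h$ we therefore have $0<\mu\le1-\varepsilon h/2$ throughout the class.

By (24), the period map of $(x,w)$ is $\Phi_\infty+O(1/\omega)$ in norm. The map $\Phi_\infty$ is uniformly bounded, depends on the state only through $\xi$, and multiplies $\xi$ by $\mu$. Hence $\Phi_\infty^l=\mu^{l-1}\Phi_\infty$. Choose $l$ so that $\|\Phi_\infty^l\|\le1/4$ throughout the class. For large $\omega$, the map over $l$ periods then has norm at most $1/2$. Within a period, states and inputs are bounded by a uniform multiple of the initial error, which completes the proof. ∎

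## V. Example

The linearized network of droop-controlled inverters in [1] has the form (4)–(5). There $x_i$ is a phase, $\delta_i$ a nominal power injection and $\rho_i$ a local feedback gain. The power lines contribute one unit to the total proportional gain $\alpha$.

Take a ring of six inverters with link weights $5$ and the injections $\Delta=[150,80,120,100,100,50]^T$. Suppose that every local feedback has the wrong sign, with

$$P=\operatorname{diag}\{1,2,3,4,5,6\}.$$

Every node is unstable, and $\bar\rho=7/2$. By Theorem IV.1, no protocol of the form (9) achieves admissible consensus. The values below are evaluated from the formulas of Section IV.

Since $\operatorname{tr}L=60$, (20) with $\gamma=0$ gives $r^*=(21-60\alpha)/11$. A periodic integral gain can therefore drive all nodes to $x_\infty=-200/7$ exactly when $\alpha>0.35$. The coupling of the lines alone is enough, and gives $r^*=-39/11$.

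The Laplacian eigenvalues are $0,5,5,15,15,20$, and $(I+\gamma L)^{-1}$ has a constant diagonal. For $\gamma=1$, the numerator of (20) is $(253\bar\rho-755\alpha)/168$. The derivative action thus raises the threshold to about $1.17$.

On a ring of $N$ nodes with the same weights, distinct poles in $[1,6]$, $\alpha=1$ and $\gamma=0$, we have $r^*\le-4N/(2N-1)<-2$. This holds for every $N\ge3$, although $\lambda_2\to0$ as $N$ grows.

Finally, apply (22)–(23) to the six-node ring, with the lines counted in the proportional term. Here $p^TL^+p=329/720$. For $\kappa=5$ and $h=0.01$, (25) gives $\mu\approx0.845$, so consensus is reached for all large $\omega$. With $\kappa=0$, which is the constant-gain PI protocol, the same multiplier is $e^{0.14}\approx1.150$.

## VI. Conclusions and Future Work

For three or more scalar agents on an undirected graph, stability of the average dynamics is exactly what a common time-invariant protocol requires. With a shared clock, this requirement disappears. Under (R), distributed PID with one positive periodic integral gain is limited only by the conditions that limit every diffusive controller, and its optimal exponent is given by (19). One additional state per node gives the same solvability conditions for arbitrary square linear agents. For scalar agents, an explicit protocol needs only a priori bounds.

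Three questions remain open: the best exponent under a bound on the amplitude of $\beta$, the extension to directed graphs, where the symmetry used in Steps 1 and 2 is lost, and the tolerance to drift between the local clocks.

## Appendix A: Construction of the Gate $D_2$

We use the notation of part 1 of the proof of Proposition IV.1.

*The oscillator system.* Let $J(b)=\mathsf N_-(I)-b\,\mathsf N_+(\hat K)$. The matrices $J(1)$ and $J(2)$ are elliptic and generate $\mathfrak h$. Let $\Gamma$ be the semigroup generated by $e^{tJ(1)}$ and $e^{tJ(2)}$, $t\ge0$.

When a family generates the Lie algebra of a connected Lie group, its one-parameter subgroups generate the group, and its positive-time products have nonempty interior [26]. Ellipticity places the negative-time flows in the closure of $\Gamma$, so $\Gamma$ is dense in $\mathcal H$. The set $D_2\Gamma^{-1}$ has interior and therefore meets $\Gamma$. Hence $D_2\in\Gamma$.

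Thus there is a piecewise constant $b:[0,\Theta]\to\{1,2\}$ such that the solution of $\Psi'=J(b(\tau))\Psi$, $\Psi(0)=I$, satisfies $\Psi(\Theta)=D_2$.

*The full system.* Apply the positive gain $\beta(t)=\sigma^4b(\sigma^2t)I_n$ on $[0,\Theta/\sigma^2]$. In the variables $D_\sigma^{-1}X$ and $\tau=\sigma^2t$, (15) and (16) give the system matrix

$$J(b(\tau))+\sigma^{-2}\mathbf A_{[0]}+O(\sigma^{-3}).$$

By variation of constants, its transition matrix over $[0,\Theta]$ is

$$D_2\big(I+\sigma^{-2}\Xi+O(\sigma^{-3})\big),\qquad \Xi=\int_0^\Theta\Psi^{-1}\mathbf A_{[0]}\Psi\,d\tau.$$

Return to the original variables by conjugating with $D_\sigma$, and let $\sigma\to\infty$. The duration tends to zero. By (15), the transition matrix tends to

$$g=D_2\big(I+\Xi_{[2]}\big).$$

Hence $(0,g)\in\mathcal S$.

*The inverse.* Repeat the construction with the reversed signal $b(\Theta-\tau)$. Let $\Omega=\operatorname{diag}\{I,I,-I\}$. Then $\Omega J(b)\Omega=-J(b)$ and $\Omega\mathbf A_{[0]}\Omega=\mathbf A_{[0]}$. The quantities that replace $\Psi$ and $\Xi$ are therefore

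$$\check\Psi(\tau)=\Omega\,\Psi(\Theta-\tau)D_2^{-1}\Omega,\qquad \check\Xi=\Omega D_2\,\Xi\,D_2^{-1}\Omega.$$

In particular, $\check\Psi(\Theta)=D_2^{-1}$ and $\check\Xi_{[2]}=-4\,\Xi_{[2]}$. Since $\Xi_{[2]}^2=0$, the new limit is

$$D_2^{-1}\big(I-4\,\Xi_{[2]}\big)=\big(I-\Xi_{[2]}\big)D_2^{-1}=g^{-1}.$$

Thus $g$ is a gate.

*The coordinates.* Put $U=I-\frac43\Xi_{[2]}$. Using $D_2^{-1}\Xi_{[2]}D_2=\frac14\Xi_{[2]}$, we get

$$UD_2U^{-1}=D_2\big(I-\tfrac13\Xi_{[2]}\big)\big(I+\tfrac43\Xi_{[2]}\big)=g.$$

In the coordinates $U^{-1}X$, the gate $g$ is therefore $D_2$. This change fixes $\mathbf B$ and $\mathbf C$. It alters $\mathbf A$ only in degrees $0$, $1$ and $2$, so the form (16) is preserved. ∎

## Appendix B: Derivation of (24)

Throughout, $C$ and $a$ denote positive constants that depend only on $h$ and the bounds in Theorem IV.4. Let $\omega\ge1$ and $m_0=\|x(0)\|+\|w(0)\|+\|c\|$. Define

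$$\eta=\Pi x-L^+c,\qquad \zeta=\omega^{-1}(w+\Pi Px).$$

Both vectors lie in $\mathbf 1^\perp$. From (4) and (22), with $\Delta=0$,

$$\begin{aligned}
\dot\xi&=\bar\rho\,\xi+p^TL^+c+p^T\eta,\\
\dot\eta&=\omega(\zeta-L\eta),\\
\dot\zeta&=-\omega L\eta+\Pi P(\zeta-L\eta)+\omega^{-1}p\,\dot\xi.
\end{aligned}$$

For $\phi=(\eta,\zeta)$, the last two equations have the form

$$\dot\phi=(\omega M+M')\phi+f,\qquad M=\begin{bmatrix}-L&I\\-L&0\end{bmatrix},$$

with $\|M'\|\le C$ and $\|f\|\le C\omega^{-1}(|\xi|+\|c\|)$.

On $\mathbf 1^\perp\times\mathbf 1^\perp$, the matrix $M$ is orthogonally similar to a direct sum of the blocks $\begin{bmatrix}-\lambda&1\\-\lambda&0\end{bmatrix}$ with $\lambda\in[\underline\lambda,\bar\lambda]$. These form a compact set of Hurwitz matrices. Hence $\|e^{tM}\|\le Ce^{-2at}$, independently of $N$.

For large $\omega$, Gronwall's inequality gives $\|e^{t(\omega M+M')}\|\le Ce^{-a\omega t}$. With $\xi_{\max}=\max_{[0,h]}|\xi|$, it follows that

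$$\|\phi(t)\|\le Ce^{-a\omega t}m_0+C\omega^{-2}(m_0+\xi_{\max}),\qquad 0\le t\le h.$$

Substituting this bound in the equation for $\xi$ gives $\xi_{\max}\le Cm_0+C\omega^{-2}\xi_{\max}$. Thus $\xi_{\max}\le Cm_0$ for large $\omega$, and

$$\int_0^h\|\eta\|\,dt\le\frac{Cm_0}{\omega},\qquad \|\phi(h)\|\le\frac{Cm_0}{\omega^2}.$$

The first bound and variation of constants give the formula for $\xi(h)$ in (24). The second gives the other two formulas, because $\Pi x-L^+c=\eta$ and $w+\Pi Px=\omega\zeta$. ∎
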